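\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hC}{\widehat C}
\newcommand{\tC}{\widetilde C}
\newcommand{\tP}{\widetilde P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pen}{pen}

\title{\textbf{An oracle inequality for function-on-function regression with sparse noisy data: optimal adaptation and the role of the response covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the coefficient function of a linear model whose predictor and response are smooth random curves, measured with error at random times. We construct one estimator and prove an oracle inequality for its integrated squared error, with no condition on eigenvalue gaps, on individual eigenfunctions or on the decay of the coefficients. We then turn to the classes of Mostafaiy, FaridRohani and Chenouri, in which the coefficients decay in the unknown principal component bases of both processes. No uniform rate exists there unless the predictor eigenvalues are bounded below. Under a polynomial lower bound we find the minimax rate for all pairs of sampling frequencies of at least two, and our estimator attains it without knowing any of the decay exponents. The bounds agree up to constants, except at five values of one ratio of exponents, where they differ by a logarithm. In one regime the rate is set by how well the covariance of the response can be estimated, although that covariance is absent from the normal equation. Under sparse sampling, all estimators that are linear in the response can be suboptimal by a power of the sample size.
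\end{abstract}

\section{Introduction}
In functional data analysis the sampling units are random curves, and linear regression is the basic tool for relating one curve to another. On $\mathcal T=[0,1]$ the model is
\begin{equation}\label{model}
Y(t)=\alpha(t)+\int_{\mathcal T}X(s)\,\beta(s,t)\,ds+\eta(t),
\end{equation}
where $\eta$ is centred and uncorrelated with $X$. In a longitudinal study, independent copies $(X_i,Y_i)$, $i\le n$, are seen only through
\begin{equation}\label{data}
U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\quad j\le m_1,\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{ij},\quad j\le m_2,
\end{equation}
with random times and measurement errors. We study the estimation of $\beta$ in $L_2$.

Suppose that the eigenvalues of $X$ decay as $\ell^{-a}$ and the squared coefficients of $\beta$ as $\ell^{-\gamma-1}$. For fully observed curves, Hall and Horowitz (2007) found the rate $n^{-\gamma/(\gamma+a+1)}$ with a scalar response, and Imaizumi and Kato (2018) found the same rate with a functional one. The study of \eqref{model}--\eqref{data} goes back to Yao {\it et al.} (2005), but sharp results for discrete data are recent. Yan and Yao (2026a) showed that a pooling-ridge estimator is minimax for prediction, with the regularity of $\beta$ measured by a given tensor product kernel. For a scalar response, Yan and Yao (2026b) showed that a principal component estimator attains the optimal $L_2$ rate
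\begin{equation}\label{YY}
n^{-\gamma/(\gamma+a+1)}+(nm_1)^{-\gamma/(\gamma+2a+1)} .
\end{equation}
Their framework has sub-Gaussian curves, separated eigenvalues and an approximation condition on each eigenfunction. They also report adaptive results of Cai and Li (2026) for known trigonometric eigenfunctions.

Our starting point is Mostafaiy {\it et al.} (2017). Following Cai and Yuan (2010), they assume that the sample paths lie in a reproducing kernel Hilbert space (RKHS) of smoothness $\nu$. They bound the squared coefficients of $\beta$, in the unknown eigenbases of $Y$ and $X$, by $c_0k^{-\tau-1}\ell^{-\gamma-1}$. With $m$ the harmonic mean of $m_1$ and $m_2$, their Theorem 3 states the uniform rate
\begin{equation}\label{claimed}
\left[n^{-1}+\{\log n/(mn)\}^{2\nu/(2\nu+1)}\right]^{(\tau+\gamma)/(\tau+\gamma+2)},
\end{equation}
and their Theorem 4 states that it is optimal for special sampling frequencies. The bound \eqref{claimed} does not account for the inversion of small eigenvalues, and it does not hold as stated; see Remark \ref{R1}. We replace it with the following results.
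\begin{itemize}
\item[a)] We prove an oracle inequality that holds for every law with smooth paths, bounded kurtosis and bounded $\|\beta\|$. The means and the design density are unknown, and the errors need only a finite variance.
\item[b)] After adding a polynomial lower bound on the eigenvalues of $X$, we determine the minimax rate on these classes for all $m_1,m_2\ge2$. One estimator attains it on all the classes at once. The contribution of the response is a minimum of two rates, one of which comes from first estimating the covariance of $Y$.
\item[c)] For bounded $m_1,m_2$ and $\tau>\gamma/a$, we show that every estimator linear in the $V_{ij}$ is slower than ours by a power of $n$. This covers the pooling-ridge estimator with any kernel and any deterministic tuning.
\end{itemize}

Section 2 sets out the notation and conditions. Section 3 constructs the estimator, Section 4 states the rates, and Section 5 contains the proofs.

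\section{Notation and basic results}
\subsection{Spectral analysis}
We write $\|\cdot\|$ for the $L_2$ norm of a function and the Hilbert--Schmidt norm of an operator, and $\|\cdot\|_\op$ for the operator norm. For $A\ge0$ put $\|u\|_A^2=\langle u,Au\rangle$. A scalar added to an operator is a multiple of the identity, and $(v\otimes u)x=\langle u,x\rangle v$.

Let $C$ and $D$ be the covariance operators of $X$ and $Y$. Their eigenfunctions for positive eigenvalues, in decreasing order of eigenvalue, are $\Psi_\ell$ and $\Phi_k$, and the eigenvalues of $C$ are $\lambda_{X\ell}$. Define $G$ by $\langle v,Gu\rangle=\operatorname{cov}(\langle X,u\rangle,\langle Y,v\rangle)$. We identify $\beta$ with its integral operator $B$, which as usual is taken to vanish on the null space of $C$. Then
\[
G=BC,\qquad B=\sum_{k,\ell}b_{k\ell}\,\Phi_k\otimes\Psi_\ell .
\]
The coefficient $b_{k\ell}$ is the ratio $\sigma_{k\ell}/\lambda_{X\ell}$ of Mostafaiy {\it et al.} (2017).

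Time arguments are suppressed from now on. A \emph{level} is a number in $\{1,\frac12,\frac14,\dots\}$, and sums over $t$ run over levels. Let $\Pi_t$ and $\Pi_{\le t}$ be the spectral projections of $C$ for $(t/2,t]$ and $[0,t]$.

Let $\head_r(A)$ be the sum of the $r$ largest squared singular values of $A$, and let $\tail_r(A)=\|A\|^2-\head_r(A)$. The function $\head_r^{1/2}$ satisfies the triangle inequality. Since $\tail_r$ is the squared distance to the operators of rank at most $r$, it does not increase under multiplication by an orthogonal projection, and
\begin{equation}\label{tail}
\tail_{r+r'}(A+A')\le2\tail_r(A)+2\tail_{r'}(A').
\end{equation}

\subsection{The reproducing kernel Hilbert space}
Let $\cH$ be the RKHS of a Mercer kernel $K$ with eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and eigenfunctions $\varphi_k$ forming an orthonormal basis of $L_2(\mathcal T)$. We also write $K$ for the integral operator, and $P_N$ for the projection onto the span of $\varphi_1,\dots,\varphi_N$. Let $\mathcal F$ be the set of models that satisfy the following conditions.
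\begin{itemize}
\item[(a)] $\E\|X\|_\cH^2\le M$, $\E\|Y\|_\cH^2\le M$ and $\|\beta\|\le M_0$.
\item[(b)] $\rho_k\asymp k^{-2\nu}$ with $\nu\ge1$. Each $x\in\cH$ is absolutely continuous, and $\|x\|_\infty+\|x'\|\lesssim\|x\|_\cH$.
\item[(c)] $\E\langle Z,u\rangle^4\le c\,(\E\langle Z,u\rangle^2)^2$ for $u\in L_2$ and $Z\in\{X-\E X,\,Y-\E Y\}$.
\item[(d)] The times and errors are independent of each other and of the curves. The times have a common density that is at least $f_0>0$. The errors of each type are identically distributed, with mean zero and variance at most $\sigma^2$.
\end{itemize}
The Sobolev spaces $\mathcal W_2^\nu$ satisfy (b). Throughout, $m_1,m_2\ge2$ and $n\ge n_0$. The number $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on the class under discussion, and never on $n,m_1,m_2$. Dividing all measurements by a constant leaves $\beta$ unchanged, so we assume $M\rho_1\le1$. Put
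\[
p=\frac1{2\nu+1},\qquad q=\frac1{2\nu}.
\]

Let $\mathcal K$ be the set of operators $A\ge0$ with $\sum_k\rho_k^{-1}\|\varphi_k\|_A^2\le M$. It contains $C$ and $D$ and is stable under $A\mapsto P_NAP_N$. For $A\in\mathcal K$ and $\theta>0$,
\begin{equation}\label{K}
A\le MK\le I,\qquad\|(I-P_N)A^{1/2}\|^2\lesssim N^{-2\nu},\qquad\#\{\text{eigenvalues of }A\text{ above }\theta\}\lesssim\theta^{-p}.
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality and the second from the definition. The second implies that the eigenvalues after the $N$th sum to $O(N^{-2\nu})$, which gives the third.

\section{Estimation procedures}
Divide the subjects into three subsamples of size $\lfloor n/3\rfloor$. Step $j$ below uses the $j$th subsample, for $j=1,2,3$. Put
\[
k_0=\lceil128\log n\rceil,\quad\bar N=\lceil\sqrt n\,\rceil,\quad\delta_n=\frac{k_0}n+(nm_1)^{-\frac1{1+q}},\quad\lambda_*=\frac1n+(nm_1^2)^{-\frac1{2+q}} .
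\]
The constants $A_1,\dots,A_5\ge1$ are chosen large enough, in that order, in terms of the constants in (a)--(d). Each choice below is from a compact finite-dimensional set and is made measurably. If one of these sets is empty, we put $\widehat\beta=0$.

\subsection{Covariance and cross-covariance operators}
Take a block of $h\ge3$ subjects, let $h'=\lfloor h/3\rfloor$, and fix a set $\mathcal J$ of $m$ measurement indices for $X$. With $n'=h'm$, cut $\mathcal T$ into $\lceil\sqrt{n'}\,\rceil$ equal intervals $I$. Let $N_I$ count the times $S_{ij}\in I$ with $2h'<i\le3h'$ and $j\in\mathcal J$. Define
\[
\widehat\pi_I=\frac{N_I+1}{n'+1},\qquad Z_i=\frac1m\sum_{j\in\mathcal J}\sum_I\frac{U_{ij}1\{S_{ij}\in I\}}{\widehat\pi_I}\,1_I,\qquad i\le2h'.
\]
Construct $Z_i'$ in the same way from a second set of measurements, and put
\[
W=\frac1{2h'}\sum_{i\le h'}(Z_i'-Z'_{h'+i})\otimes(Z_i-Z_{h'+i}).
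\]
For $W^{YX}$, $Z$ uses all measurements of $X$ and $Z'$ all those of $Y$. For $W^{XX}$ they use two disjoint sets of $\lfloor m_1/2\rfloor$ measurements of $X$. We define $W^{YY}$ likewise.

\begin{lemma}\label{L1}
On $\mathcal F$, for all $u,v\in L_2$,
\[
\E\langle v,(W^{YX}-G)u\rangle^2\lesssim h^{-1}\|u\|^2_{C+1/m_1}\|v\|^2_{D+1/m_2}.
\]
The same holds for $W^{XX}$ with $(G,D,m_2)$ replaced by $(C,C,m_1)$, and symmetrically for $W^{YY}$.
\end{lemma}

Split the current subsample into $k$ equal blocks, dropping any remainder. Let $\med_k^{YX}(u,v)$ be the median over the blocks of $\langle v,W^{YX}u\rangle$, and define $\med_k^{XX}$ and $\med_k^{YY}$ similarly. This is the median-of-means device; see Lugosi and Mendelson (2019).

\begin{lemma}\label{L2}
Let $k_0\le k\le n/12$. Let $\cU,\cV\subset L_2$ be finite-dimensional, each with an arbitrary Euclidean norm $|\cdot|$. Let $\tr_\cU$ and $\tr_\cV$ be the traces, relative to these norms, of the forms $\|\cdot\|^2_{C+1/m_1}$ and $\|\cdot\|^2_{D+1/m_2}$. With probability at least $1-n^{-4}$, for all $u\in\cU$ and $v\in\cV$,
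\[
|\med_k^{YX}(u,v)-\langle v,Gu\rangle|^2\lesssim\frac kn\Big(\|u\|^2_{C+1/m_1}+\frac{\tr_\cU}k|u|^2\Big)\Big(\|v\|^2_{D+1/m_2}+\frac{\tr_\cV}k|v|^2\Big).
\]
The trace term of a space of dimension at most $k$ may be omitted. The corresponding statements hold for $\med_k^{XX}$ and $\med_k^{YY}$.
\end{lemma}

\noindent\textbf{Step 1.} Choose $\hC\in\mathcal K$ with $\hC=P_{\bar N}\hC P_{\bar N}$ such that
\begin{align}
\big|\med^{XX}_N(u,u)-\|u\|_{\hC}^2\big|&\le A_1\sqrt{N/n}\,\|u\|^2_{\hC+1/m_1},&&u\in\ran P_N,\ k_0\le N\le\bar N,\label{1a}\\
\big|\med^{XX}_{\lceil n\delta_n\rceil}(u,u)-\|u\|^2_{\hC}\big|&\le A_1\sqrt{\delta_n}\,\|u\|^2,&&u\in\ran P_{\lceil\delta_n^{-q}\rceil}.\label{1b}
\end{align}
Choose $\widehat D$ in the same way from the measurements of $Y$, imposing only the analogue of \eqref{1a}.

\subsection{The coefficient function}
For $0<t\le1$ and real $r\ge1$ define
\begin{gather}
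w(t)=\frac{t+1/m_1}{t^2},\qquad z=z(t)=\frac{t\,w(t)}{nm_2},\nonumber\\
g(t,r)=\min\Big\{(rz)^{\frac1{1+q}},\ \ rz^{\frac1{1+p}}+\Big(\frac{r^2}{nm_2^2}\Big)^{\frac1{2+q}}\Big\},\label{g}\\
\pen(t,r,k)=\frac{k\,w(t)}n+\frac{krz+g(t,r)}t,\qquad\pen(t,0,k)=0.\nonumber
\end{gather}
The penalty is the cost of estimating a component of $B$ of rank $r$ at level $t$. The two entries in \eqref{g} come from expanding the response in the fixed basis $\varphi_k$ and in estimated principal components of $Y$.

Let $\Lambda$ be the set of levels $\lambda\ge A_2\lambda_*$. Steps 2 and 3 are carried out for each $\lambda\in\Lambda$.

\medskip\noindent\textbf{Step 2.} Let $\cU_\lambda$ be the span of the eigenfunctions of $\hC$ with eigenvalue above $\lambda$, and let $\widehat d_\lambda=k_0+\dim\cU_\lambda$. Choose a symmetric operator $\tC\le I$ on $\cU_\lambda$ such that $A_3^{-1}\hC\le\tC\le A_3\hC$ there and
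\begin{equation}\label{2}
|\med^{XX}_{\widehat d_\lambda}(u,v)-\langle v,\tC u\rangle|^2\le A_3\frac{\widehat d_\lambda}n\|u\|^2_{\hC+1/m_1}\|v\|^2,\qquad u,v\in\cU_\lambda .
\end{equation}
Let $\tP_t$ and $\tP_{\le t}$ be the spectral projections of $\tC$ for $(t/2,t]$ and $(0,t]$, extended by zero on $\cU_\lambda^\perp$. Put $k_t=k_0+\operatorname{rank}\tP_t$.

\medskip\noindent\textbf{Step 3.} Call $(N,\theta,\cV)$ a \emph{test triple} if $k_0\le N\le\bar N$ and one of the following holds:
\begin{itemize}
\item $\theta=0$ and $\cV=\ran P_N$;
\item $\theta\ge\sqrt{N/n}/m_2$ and $\cV$ is spanned by the eigenfunctions of $P_N\widehat DP_N$ with eigenvalue above $\theta$.
\end{itemize}
Write $P_\cV$ for the projection onto $\cV$. For each $t$ with $\tP_t\ne0$, consider the operators $\Theta=P_{\bar N}\Theta\tP_t$ such that, for every test triple and all $u\in\ran\tP_t$ and $v\in\cV$,
\begin{gather}
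\|(I-P_N)\Theta\|^2\le A_4N^{-2\nu}/t,\qquad\|(P_N-P_\cV)\Theta\|_\op^2\le A_4\theta/t,\label{3a}\\
|\med^{YX}_{k_t}(\tC^{-1}u,v)-\langle v,\Theta u\rangle|^2\le A_4\frac{w(t)}n\|u\|^2\Big\{k_t\|v\|_K^2+\Big(1+\frac{k_t+\dim\cV}{m_2}\Big)\|v\|^2\Big\}.\label{3b}
\end{gather}
Among them let $\widehat\Theta_t$ minimize
\[
\Omega_t(\Theta)=\min_{r=0,1,\dots}\{\tail_r(\Theta)+\pen(t,r,k_t)\},
\]
and put $\widehat B_\lambda=\sum_t\widehat\Theta_t$.

\medskip\noindent\textbf{Step 4.} We select the cut-off by the method of Goldenshluger and Lepski (2011). Put $\widehat v_\lambda=\widehat d_\lambda w(\lambda)/n$, which decreases as $\lambda$ grows. Let $\widehat\lambda$ minimize
\[
\operatorname{crit}(\lambda)=\max_{\lambda'\in\Lambda,\ \lambda'\le\lambda}\big(\|\widehat B_\lambda-\widehat B_{\lambda'}\|-2A_5\widehat v_{\lambda'}^{1/2}\big)_++2A_5\widehat v_\lambda^{1/2}.
\]
The estimator $\widehat\beta$ is the projection of $\widehat B_{\widehat\lambda}$ onto the ball $\|\beta\|\le M_0$.

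\section{Rates of convergence}
The first result needs nothing beyond (a)--(d). For a constant $\kappa>0$ put
\[
d(t)=k_0+\#\{\ell:\lambda_{X\ell}\ge\kappa t\},\qquad\mathfrak b(\lambda)=\|B\Pi_{\le2\lambda}\|+\sum_{t\ge4\lambda}\|B\Pi_t\|\min\Big\{\sqrt{\frac\lambda t},\frac{\sqrt{\delta_n}}t\Big\}.
\]

\begin{theorem}\label{T1}
There is $\kappa>0$ such that, uniformly over $\mathcal F$,
\[
\E\|\widehat\beta-\beta\|^2\lesssim\min_{\lambda\in\Lambda}\Big[\mathfrak b(\lambda)^2+\frac{d(\lambda)w(\lambda)}n+\sum_{t>\lambda}\min_{r=0,1,\dots}\big\{\tail_r(B\Pi_{\le2t})+\pen(t,r,d(t))\big\}\Big].
\]
In particular, $\widehat\beta$ is consistent for each fixed model in $\mathcal F$.
\end{theorem}

Now fix $\tau,\gamma>0$, $a>2\nu+1$ and $\bar a\in[2\nu+1,a]$. Let $\mathcal F_0$ consist of the models in $\mathcal F$ such that, for some choice of eigenfunctions and all $k,\ell$,
\begin{equation}\label{class}
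b_{k\ell}^2\le c_0k^{-\tau-1}\ell^{-\gamma-1},\qquad c_1\ell^{-a}\le\lambda_{X\ell}\le c_2\ell^{-\bar a}.
\end{equation}
The first condition is that of Mostafaiy {\it et al.} (2017). By \eqref{K}, the upper bound on $\lambda_{X\ell}$ is no restriction when $\bar a=2\nu+1$ and $c_2$ is large. With $s=\gamma/a$ and $\bar p=1/\bar a$, define
\begin{align}
\psi_n&=n^{-\frac s{1+s+\bar p}}+(nm_1)^{-\frac s{2+s+\bar p}}+(nm_1^2)^{-\frac s{2+q}}+(nm_1)^{-\frac1{1+q}}+\chi_n,\label{psi}\\
\chi_n&=\sup_{1\le J\le L}\min\big\{J^{-\tau}L^{-\gamma},\ L^a\,g(L^{-a},J)\big\},\nonumber
\end{align}
where $J$ and $L$ are real.

\begin{theorem}\label{T2}
If $\tau/s\notin\big\{\frac1{2+q},\frac{1+p}{2+p},\frac1{1+q},\frac2{2+q},1\big\}$, then
\[
\sup_{\mathcal F_0}\E\|\widehat\beta-\beta\|^2\lesssim\psi_n .
\]
At the five excluded values the bound holds with $\psi_n\log n$.
\end{theorem}

The estimator does not use $\tau,\gamma,a,\bar a,c_0,c_1$ or $c_2$. For the lower bounds we suppose that $c\ge3$, $f_0\le1$, $\sigma>0$, that $c_1>0$ is small enough in terms of the other constants, and that
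\begin{equation}\label{sup}
\Big\|\sum_{k\le N}\varphi_k^2\Big\|_\infty\lesssim N .
\end{equation}
For $\mathcal W_2^\nu$, \eqref{sup} follows by applying $\|x\|_\infty^2\lesssim\|x\|_\cH^{1/\nu}\|x\|^{2-1/\nu}$ on $\ran P_N$.

\begin{theorem}\label{T3}
Under these conditions there is $d_0>0$ such that, for every estimator $\widetilde\beta$,
\[
\sup_{F\in\mathcal F_0}P_F\big\{\|\widetilde\beta-\beta\|^2\ge d_0\psi_n\big\}\ge\tfrac12 .
\]
\end{theorem}

\begin{corollary}\label{C1}
Suppose also that $\tau>\gamma/a$. Then the minimax risk on $\mathcal F_0$ is of order $\psi_n$, and
\[
\chi_n\asymp\min\Big\{R(q),\ R(p)+(nm_2^2)^{-\frac s{(1+s)(2+q)}}\Big\},
\]
where $R(x)=(nm_2)^{-\frac s{(1+s)(1+x)}}+(nm_1m_2)^{-\frac s{1+(1+s)(1+x)}}$. For bounded $m_1$ and $m_2$,
\begin{equation}\label{sparse}
\psi_n\asymp n^{-\gamma/\{a+(a+\gamma)(1+q)\}} .
\end{equation}
\end{corollary}

Call an estimator \emph{linear} if it has the form $\beta_0+\sum_{i,j}V_{ij}\beta_{ij}$, where $\beta_0,\beta_{ij}\in L_2(\mathcal T^2)$ may depend in any way on the sampling times and on the measurements of $X$. Such estimators cannot reach \eqref{sparse}.

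\begin{theorem}\label{T4}
Under the conditions of Theorem \ref{T3}, with $m_1$ and $m_2$ bounded by a constant, every linear estimator satisfies
\[
\sup_{\mathcal F_0}\E\|\widetilde\beta-\beta\|^2\gtrsim n^{-\gamma/\{1+a+(a+\gamma)(1+q)\}} .
\]
\end{theorem}

\begin{remark}\label{R1}
A lower bound on the eigenvalues cannot be dropped. Let $X=\epsilon\xi\varphi_1$ with $\xi$ standard normal, let $Y=\pm bX$ for a small fixed $b$, and let the errors be normal. Both models belong to the class of Mostafaiy {\it et al.} (2017), and their coefficient functions are $2b$ apart. For fixed $n,m_1,m_2$, the total variation distance between the two laws of the data tends to zero with $\epsilon$. Hence no estimator is uniformly consistent on that class. Nor does \eqref{class} restore \eqref{claimed}. For bounded $m_1,m_2$ and any $\tau$, the choice $J=1$ shows that $\psi_n$ is at least of the order \eqref{sparse}, which is polynomially larger than \eqref{claimed}.
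\end{remark}

\begin{remark}
When $\bar a=a$, the first two terms of \eqref{psi} are the scalar-response rate \eqref{YY}. The other terms can dominate. For $\nu=\gamma=\tau=1$, $a=\bar a=5$ and $m_1=2$, the rate \eqref{YY} is $n^{-1/12}$, whereas
\[
\psi_n\asymp\begin{cases}(nm_2)^{-1/14},&m_2\le n^{1/13},\\(nm_2^2)^{-1/15},&n^{1/13}\le m_2\le n^{1/10},\\n^{-2/25},&m_2\ge n^{1/10}.\end{cases}
\]
The risk falls faster in $m_2$ after the first transition than before it. At that point pairs of response measurements become the better source of information about the range of $B$. No sum of powers of $m_2$ behaves in this way, since such a sum is convex on a log--log scale.
\end{remark}

\begin{remark}
We do not know the exact logarithmic factor at the five excluded values. The estimator is defined through feasibility problems, and we make no claim that it can be computed in polynomial time.
\end{remark}

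\section{Proofs}
\subsection{Proof of Lemma \ref{L1}}
Let $\pi_I=P(S\in I)\ge f_0|I|\ge f_0/n'$ and $\omega_I=\pi_I/\widehat\pi_I$. For the binomial variable $N=N_I$ we have $\E\{(N+1)\cdots(N+j)\}^{-1}\le\{(n'+1)\pi_I\}^{-j}$ and
\[
\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)} .
\]
Hence $\E\omega_I^2\le1+3/(n'\pi_I)\lesssim1$. Also $\E\omega_I=1-(1-\pi_I)^{n'+1}$, so $\operatorname{var}\omega_I\le5/(n'\pi_I)$.

For $x\in\cH$ put $\bar x_I=\E\{x(S)\mid S\in I\}$ and $\mathcal Ax=\sum_I\omega_I\bar x_I1_I$. Given the curves and the histogram, $Z_i$ has mean $\mathcal AX_i$. Decreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Separating the positive and negative coefficients $\bar x_I\int_Iu$, we get
\[
\operatorname{var}\langle u,\mathcal Ax\rangle\le2\sum_I\frac5{n'\pi_I}\|x\|_\infty^2|I|\int_Iu^2\lesssim\|u\|^2\|x\|_\cH^2/n'.
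\]
Moreover $\|\E\mathcal Ax-x\|\le\|x'\|/\sqrt{n'}+\|x\|_\infty e^{-f_0\sqrt{n'}/2}$. Therefore
\begin{equation}\label{hist}
\E\langle u,\mathcal Ax-x\rangle^2\lesssim\|u\|^2\|x\|_\cH^2/(hm).
\end{equation}
The conditional variance of $\langle u,Z_i\rangle$ is at most $m^{-1}(\|X_i\|_\infty^2+\sigma^2)\sum_I\omega_I^2(\int_Iu)^2/\pi_I$. So $\xi=\langle u,Z_1-Z_{h'+1}\rangle$ satisfies
\[
\E(\xi^2\mid\text{curves})\lesssim\langle u,X_1-X_{h'+1}\rangle^2+\frac{\|u\|^2}m\big(1+\|X_1\|_\cH^2+\|X_{h'+1}\|_\cH^2\big).
\]
Condition (c) and Minkowski's inequality, applied to $\sum_k\rho_k^{-1}\langle X-\E X,\varphi_k\rangle^2$, give $\E\|X\|_\cH^4\lesssim1$. The root mean square of the right side is thus $\lesssim\|u\|^2_{C+1/m_1}$. Define $\xi'$ and $\mathcal A'$ from $v$ and $Z'$. Given the curves, $\xi$ and $\xi'$ are independent, so
\[
\E\xi^2\xi'^2\lesssim\|u\|^2_{C+1/m_1}\|v\|^2_{D+1/m_2}.
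\]

Given both histograms, $\langle v,Wu\rangle$ is an average of $h'$ independent copies of $\xi\xi'/2$. Its expected conditional variance therefore has the required order. Its conditional mean is the conditional covariance of $\langle u,\mathcal AX\rangle$ and $\langle v,\mathcal A'Y\rangle$. This differs from $\langle v,Gu\rangle$ by at most $\Delta\|v\|_D+\Delta'\|u\|_C+\Delta\Delta'$, where $\Delta^2=\E(\langle u,\mathcal AX-X\rangle^2\mid\mathcal A)$ and $\Delta'$ is defined similarly. Since $\Delta$ and $\Delta'$ are independent, \eqref{hist} finishes the proof. The argument for $W^{XX}$ and $W^{YY}$ is identical. $\blacksquare$

\subsection{Proof of Lemma \ref{L2}}
We use the Gaussian perturbations of Catoni and Giulini (2017) to count exceedances, as Oliveira and Rico (2024) do for covariance estimation.

Rescale the two norms so that both traces equal $k$; this does not change the statement. By homogeneity, assume $\|u\|^2_{C+1/m_1}+|u|^2=\|v\|^2_{D+1/m_2}+|v|^2=1$. For block $b$, let $\iota_b(u,v)$ be the indicator that $\langle v,(W_b-G)u\rangle^2>Ak/n$, and let $\bar\iota=\E\iota_b$. Let $\Gamma_{u,v}$ be the law of $(u+\xi,v+\xi')$, where $\xi,\xi'$ are independent $N(0,32I/k)$ vectors in $\cU,\cV$. The Kullback--Leibler divergence of $\Gamma_{u,v}$ from $\Gamma_{0,0}$ is at most $k/32$. By Lemma \ref{L1} and Markov's inequality, $\int\bar\iota\,d\Gamma_{u,v}\le1/64$ for a large constant $A$.

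At each point, $\E\exp\sum_b(\iota_b-2\bar\iota)\le1$. Hence, with probability at least $1-e^{-k/32}\ge1-n^{-4}$,
\[
\log\int\exp\sum_b(\iota_b-2\bar\iota)\,d\Gamma_{0,0}\le k/32 .
\]
On this event, the variational inequality $\int f\,d\Gamma\le\mathrm{KL}(\Gamma,\Gamma_{0,0})+\log\int e^fd\Gamma_{0,0}$ gives $\sum_b\int\iota_b\,d\Gamma_{u,v}\le3k/32$ for all normalized $u,v$.

The value of a bilinear form at $(u,v)$ is the average of its values at the four points $(u\pm\xi,v\pm\xi')$. So $\iota_b(u,v)\le4\int\iota_b\,d\Gamma_{u,v}$, and at most $3k/8$ blocks exceed the threshold. This bounds the median. If $\dim\cU\le k$, take $|u|=\|u\|_{C+1/m_1}$, so that $\tr_\cU\le k$. The same applies to $\cV$. $\blacksquare$

\subsection{Proof of Theorem \ref{T1}}
We apply Lemma \ref{L2} in each step, conditionally on the earlier subsamples. There are $O(\log^2n)$ pairs $(\lambda,t)$ and $O(\bar N^2)$ distinct spaces $\cV$, and every number of blocks used is $O(\sqrt n)$. So all applications hold together with probability at least $1-1/n$. The loss never exceeds $4M_0^2$, and the asserted bound is at least $1/n$. It therefore suffices to work on this event.

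\medskip\noindent\emph{The first covariance estimate.}
By Lemma \ref{L2}, $P_{\bar N}CP_{\bar N}$ satisfies \eqref{1a}. It also satisfies \eqref{1b}, because the relevant trace in the $L_2$ norm is $\lesssim1+\delta_n^{-q}/m_1\lesssim n\delta_n$. Compare it with $\hC$ in \eqref{1a}, noting that $A_1\sqrt{N/n}\le1/3$. We obtain
\begin{equation}\label{rel}
\|u\|_C^2\le2\|u\|_{\hC}^2+3A_1\frac{\sqrt{N/n}}{m_1}\|u\|^2,\qquad u\in\ran P_N,
\end{equation}
and the same with $C$ and $\hC$ exchanged. The analogous bounds hold for $D,\widehat D,m_2$.

By \eqref{K}, $|\,\|u\|_A-\|P_Nu\|_A|\lesssim N^{-\nu}\|u\|$ and $\|A-P_NAP_N\|_\op\lesssim N^{-\nu}$ for $A\in\mathcal K$. Use the first fact in \eqref{rel} with $N=\lceil\lambda_*^{-q}\rceil\in[k_0,\bar N]$, for which $\sqrt{N/n}/m_1\lesssim\lambda_*$. Use the second with \eqref{1b}. This gives
\begin{equation}\label{first}
\hC+\lambda_*\asymp C+\lambda_*,\qquad\|\hC-C\|_\op\lesssim\sqrt{\delta_n}.
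\end{equation}

\medskip\noindent\emph{Reduction to $\cU_\lambda$.}
Fix $\lambda\le\lambda_0$ in $\Lambda$. Let $P$ project onto $\cU_\lambda$, let $Q=I-P$, and let $C_\lambda$ be $PCP$ acting on $\cU_\lambda$. For large $A_2$, \eqref{first} gives $C_\lambda\asymp\hC$ on $\cU_\lambda$ and $\|C^{1/2}Q\|_\op^2\lesssim\lambda$. By Lemma \ref{L2}, $C_\lambda$ is then feasible in Step 2. Hence
\begin{equation}\label{second}
\tC\asymp C_\lambda\gtrsim\lambda,\qquad\|(\tC-C_\lambda)u\|^2\lesssim\frac{\widehat d_\lambda}n\|u\|^2_{\tC+1/m_1},\quad u\in\cU_\lambda .
\end{equation}
The min--max principle now gives $\widehat d_\lambda\le d(\lambda)$ and $k_t\le d(t)$ for a small constant $\kappa$.

Let $t\ge4\lambda$. In the identity $C\Pi_tQ-\Pi_tQ\hC=\Pi_t(C-\hC)Q$, the first term has operator norm at least $(t/2)\|\Pi_tQ\|_\op$, and the second at most $\lambda\|\Pi_tQ\|_\op$. This is the argument of Davis and Kahan (1970). Together with the bound on $C^{1/2}Q$, it yields
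\begin{equation}\label{angle}
\|\Pi_tQ\|_\op\lesssim\min\{\sqrt{\lambda/t},\sqrt{\delta_n}/t\},\qquad\text{and hence}\qquad\|BQ\|\lesssim\mathfrak b(\lambda_0).
\end{equation}
Put $B_\lambda=G\tC^{-1}P$. Since $G=BC$,
\[
B_\lambda-B=B(C_\lambda-\tC)\tC^{-1}P+BQC\tC^{-1}P-BQ .
\]
By \eqref{second}, the first term has norm $\lesssim\widehat v_\lambda^{1/2}$. Also $\|QC\tC^{-1}P\|_\op\le\|QC^{1/2}\|_\op\|C^{1/2}\tC^{-1}P\|_\op\lesssim1$. Thus
\begin{equation}\label{gal}
\|B_\lambda-B\|\lesssim\mathfrak b(\lambda_0)+\widehat v_\lambda^{1/2}.
\end{equation}

\medskip\noindent\emph{Estimated and true spectral blocks.}
Let $t\ge4\lambda_0$ and $E=\tP_{\le t/4}$. Then
\[
C\Pi_tE-\Pi_tE\tC E=\Pi_t(C_\lambda-\tC)E+\Pi_tQCE .
\]
The left side has operator norm at least $(t/4)\|\Pi_tE\|_\op$, and $\|QCE\|_\op\lesssim\sqrt{\lambda t}$. By \eqref{second},
\[
\|\Pi_tE\|_\op\lesssim\{\widehat d_\lambda w(t)/n\}^{1/2}+\|\Pi_tQ\|_\op .
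\]
Since $w(2t)\le w(t)/2$, \eqref{angle} shows that $B'=\sum_{t\ge4\lambda_0}B\Pi_t\tP_{\le t/4}$ has norm $\lesssim\mathfrak b(\lambda_0)+\widehat v_\lambda^{1/2}$. For any level $t$ put $H_t=B_\lambda\tP_t$ and $t^+=\max(t,\lambda_0)$. Then $H_t-B\Pi_{\le2t^+}\tP_t=(B_\lambda-B+B')\tP_t$. By orthogonality,
\begin{equation}\label{blocks}
\sum_t\|H_t-B\Pi_{\le2t^+}\tP_t\|^2\lesssim\mathfrak b(\lambda_0)^2+\widehat v_\lambda .
\end{equation}

\medskip\noindent\emph{The error in one block.}
We first check that $\Theta_t=P_{\bar N}H_t$ is feasible in Step 3. The inequality $|\langle v,Gu\rangle|\le\|v\|_D\|u\|_C$ gives $H_tH_t^*\lesssim D/t$. So \eqref{3a} follows from \eqref{K} and from \eqref{rel} for $D$. For \eqref{3b}, use Lemma \ref{L2} with $\cU=\ran\tP_t$ and the $L_2$ norm on $\cV$. Here
\[
\dim\cU\le k_t,\quad\|\tC^{-1}u\|^2_{C+1/m_1}\lesssim w(t)\|u\|^2,\quad D\le MK,\quad\tr_\cV\lesssim1+\dim\cV/m_2 .
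\]

Put $\Delta=\widehat\Theta_t-\Theta_t$. We claim that
\begin{equation}\label{head}
\head_r(\Delta)\lesssim\pen(t,r,k_t)\qquad\text{for all }r\ge0 .
\end{equation}
The penalty increases with $r$, so we may assume $1\le r\le\operatorname{rank}\tP_t$. Then $r\le k_t$ and $r\lesssim\lambda^{-p}\le n^{1/3}$. For a test triple, split $\Delta$ using $P_\cV$, $P_N-P_\cV$ and $I-P_N$. Apply \eqref{3b} to the leading singular pairs $(u_i,v_i)$ of $P_\cV\Delta$, noting that $\sum_i\|v_i\|_K^2\le\tr K$. Apply \eqref{3a} to the other two parts. This gives
\[
\head_r(\Delta)\lesssim\frac{k_tw(t)}n+\frac{k_trz+[\,rz\dim\cV+r\theta+N^{-2\nu}\,]}t .
\]
We bound the bracket in two ways. First take $\theta=0$, and let $N$ be the integer in $[k_0,\bar N]$ nearest to $(rz)^{-p}$. The bracket is then $\lesssim(rz)^{1/(1+q)}+k_0rz+1/n$. Second, take
\[
\mu=\{r^2/(nm_2^2)\}^{1/(2+q)},\qquad N=\min(\lceil\mu^{-q}\rceil,\bar N),\qquad\theta=z^{1/(1+p)}+\sqrt{N/n}/m_2 .
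\]
Here $N\ge k_0$ because $r\lesssim n^{1/3}$. We have $r\sqrt{N/n}/m_2\lesssim\mu$, and $\dim\cV\lesssim\theta^{-p}$ by \eqref{K}. The bracket is now $\lesssim rz^{1/(1+p)}+\mu+1/n$. Since $1/t\le w(t)$, \eqref{head} follows.

Let $r$ and $r'$ attain $\Omega_t(\Theta_t)$ and $\Omega_t(\widehat\Theta_t)$. Doubling the rank at most doubles the penalty. Hence \eqref{tail} and \eqref{head} give
\[
\|\Delta\|^2=\head_{r+r'}(\Delta)+\tail_{r+r'}(\Delta)\lesssim\Omega_t(\Theta_t)+\Omega_t(\widehat\Theta_t)\le2\Omega_t(\Theta_t)\le2\Omega_t(H_t).
\]

\medskip\noindent\emph{Summation and selection.}
We have $\sum_t\|H_t-\Theta_t\|^2\lesssim\sum_{t\gtrsim\lambda}(nt)^{-1}\lesssim\widehat v_\lambda$. Bound $\sum_t\Omega_t(H_t)$ by \eqref{tail} and \eqref{blocks}. For $t\le\lambda_0$ use rank zero and $\sum_t\|B\Pi_{\le2\lambda_0}\tP_t\|^2\le\mathfrak b(\lambda_0)^2$. With \eqref{gal}, we obtain for large $A_5$ and every $\lambda\le\lambda_0$ in $\Lambda$
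\[
\|\widehat B_\lambda-B\|\le A_5(\widehat v_\lambda^{1/2}+\mathcal E^{1/2}),
\]
where
\[
\mathcal E=\mathfrak b(\lambda_0)^2+\sum_{t>\lambda_0}\min_r\{\tail_r(B\Pi_{\le2t})+\pen(t,r,d(t))\}.
\]
It follows that $\operatorname{crit}(\lambda_0)\le2A_5(\widehat v_{\lambda_0}^{1/2}+\mathcal E^{1/2})$. By the definition of the criterion,
\[
\|\widehat B_{\widehat\lambda}-\widehat B_{\lambda_0}\|\le\operatorname{crit}(\widehat\lambda)+\operatorname{crit}(\lambda_0)\le2\operatorname{crit}(\lambda_0).
\]
The final projection does not increase the error. As $\lambda_0$ was arbitrary, the inequality is proved.

For a fixed model and fixed $\lambda$, the sum over $t$ is finite and each penalty tends to zero for fixed $r$. The expression in brackets in the theorem therefore tends to $\|B\Pi_{\le2\lambda}\|^2$. Letting $\lambda\to0$ proves consistency. $\blacksquare$

\subsection{Proof of Theorem \ref{T2}}
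Since $L^ag(L^{-a},J)\lesssim L^{2a+1}n^{-2/3}$, $\psi_n$ is bounded by a negative power of $n$, uniformly in $m_1,m_2$. Let $\lambda$ be the smallest level above $2A_2\psi_n^{1/s}$. Then $\lambda\in\Lambda$ and
\begin{equation}\label{lam}
\lambda^s\asymp\psi_n,\qquad n^{-1}\lesssim\lambda^{1+s+\bar p},\qquad(nm_1)^{-1}\lesssim\lambda^{2+s+\bar p}.
\end{equation}
Also $d(t)\lesssim t^{-\bar p}+\log n$ and $\log n\lesssim\lambda^{-\bar p}$. Hence $\sum_{t\ge\lambda}d(t)w(t)/n\lesssim\psi_n$.

The operator $B\Pi_{\le2t}$ involves only indices $\ell\gtrsim t^{-1/a}$. Its first $r$ rows and first $r$ columns together have rank at most $2r$. So \eqref{class} gives
\[
\|B\Pi_{\le2t}\|^2\lesssim t^s,\qquad\tail_{2r}(B\Pi_{\le2t})\lesssim\vartheta(t,r):=r^{-\tau}\min(t^s,r^{-\gamma}),\quad r\ge1 .
\]

We next bound $\mathfrak b(\lambda)$. If $s<1$, the first entry of the minimum gives $\mathfrak b(\lambda)^2\lesssim\lambda^s$. If $s>2$, the second gives $\mathfrak b(\lambda)^2\lesssim\lambda^s+\delta_n\lesssim\psi_n$. If $1\le s\le2$, it gives $\mathfrak b(\lambda)^2\lesssim\lambda^s+\lambda^{s-2}\delta_n\log^2n$. In this last case, \eqref{lam} and $q\le1/2$ imply $\delta_n\lesssim\lambda^{2+\bar p}\log n+\lambda^{2+2\bar p/3}$, so $\delta_n\log^2n\lesssim\lambda^2$. Thus $\mathfrak b(\lambda)^2\lesssim\psi_n$ in all cases.

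It remains to choose the ranks. Put
\[
\Xi(t)=\sup_{r\ge1}\min\{\vartheta(t,r),\,g(t,r)/t\}.
\]
The ratio $g(t,r)/t$ decreases in $t$. Taking $J=r$ and $L=\max(r,t^{-1/a})$ therefore shows that $\Xi(t)\le\chi_n$. If $t^s\le g(t,1)/t$, then $\Xi(t)=t^s$ and we use rank zero. Otherwise there is a real $r>1$ with $\Xi(t)=\vartheta(t,r)=g(t,r)/t$, and we use rank $2\lceil r\rceil$. In that case $g=g(t,r)\le t\psi_n\le1$, and either entry of \eqref{g} gives $rz\le g^{1+p}$. Hence
\[
d(t)rz\lesssim(t^{-p}+\log n)(t\psi_n)^pg\lesssim g .
\]
Theorem \ref{T1} now bounds the risk by a multiple of $\psi_n+\sum_{t>\lambda}\Xi(t)$, which is $\lesssim\psi_n\log n$.

To remove the logarithm, note that $g(t,r)/t$ is always of the order of one of five monomials $\omega t^{-i}r^j$. Here $\omega$ depends only on $n,m_1,m_2$, and $(i,j)$ is one of
\[
\Big(\frac{2+q}{1+q},\frac1{1+q}\Big),\quad\Big(\frac{2+p}{1+p},1\Big),\quad\Big(1,\frac1{1+q}\Big),\quad\Big(1,\frac2{2+q}\Big),\quad(1,1).
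\]
Eliminating $r$, we see that each level satisfies one of the eleven relations
\[
\Xi(t)=t^s,\qquad\Xi(t)^{\tau+j}\asymp\omega^\tau t^{sj-\tau i},\qquad\Xi(t)^{\tau+\gamma+j}\asymp\omega^{\tau+\gamma}t^{-i(\tau+\gamma)} .
\]
All exponents of $t$ are nonzero unless $\tau/s$ equals one of the five ratios $j/i$. The sum of $\Xi(t)$ over the levels that satisfy a given relation is then dominated by a geometric series, and has the order of its largest term. So $\sum_{t>\lambda}\Xi(t)\lesssim\chi_n$. $\blacksquare$

\subsection{Proof of Theorem \ref{T3}}
We use uniform times and $N(0,\sigma^2)$ errors. It suffices to prove the bound for each term of \eqref{psi} separately.

\medskip\noindent\emph{A Fano bound.}
Let $O$ be a uniformly distributed $N\times J$ matrix with orthonormal columns, which we call a $J$-frame. A standard Gaussian matrix has polar decomposition $\mathbf G=O|\mathbf G|$ with independent factors, and $\E|\mathbf G|=\omega I$ for a scalar $\omega$. Since $\E\tr|\mathbf G|^2=NJ$ and $\E\tr|\mathbf G|^4=NJ(N+J+1)$, H\"older's inequality gives $\omega^2\ge N/3$. For a fixed frame $O_0$, Jensen's inequality gives $\E e^{x\omega\langle O,O_0\rangle}\le e^{x^2J/2}$ for all real $x$. Hence
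\[
P(\|O-O_0\|^2\le J)=P(\langle O,O_0\rangle\ge J/2)\le e^{-NJ/24}.
\]
Every ball of radius $\sqrt J/2$ thus has probability at most $e^{-NJ/24}$. Let $\mathcal I$ be the mutual information between $O$ and the data. The small-ball form of Fano's inequality (Duchi and Wainwright, 2013) gives, for any estimator $\widetilde O$,
\begin{equation}\label{fano}
P(\|\widetilde O-O\|^2\le J/4)\le\frac{\mathcal I+\log2}{NJ/24}.
\end{equation}

\medskip\noindent\emph{A family of Gaussian models.}
Write $\bar\varphi_i=\varphi_{2i}$. Take integers $J\le L\le d_1\le\lceil L^{a/\bar a}\rceil$ and $d_2\ge J$. Let $\varsigma$ be a small constant, chosen last, and let
\[
0<e\le\varsigma J^{-\tau}L^{-\gamma},\qquad\lambda=c_1L^{-a},\qquad\mu=\lambda e,\qquad\zeta\ge4\mu/J .
\]
For orthonormal $u_i$ in the span of the $\bar\varphi_i$, and orthonormal $v_k$, put
\[
X=\sum_{\ell\ge1}(c_1\ell^{-a})^{1/2}x_\ell^0\varphi_{2\ell-1}+\sqrt\lambda\sum_{i\le d_1}x_iu_i,\qquad Y=\sqrt\zeta\sum_{k\le d_2}y_kv_k .
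\]
The scores are jointly normal and standardized. They are uncorrelated, except that $\E x_iy_i=\varrho:=\{\mu/(J\zeta)\}^{1/2}\le1/2$ for $i\le J$. Then
\[
B=\sqrt{e/J}\sum_{i\le J}v_i\otimes u_i,\qquad\|B\|^2=e .
\]

The spectrum of $C$ is $(c_1\ell^{-a})$ with $d_1$ copies of $\lambda$ inserted after position $L$. So $c_1\ell^{-a}\le\lambda_{X\ell}\le4^{\bar a}c_1\ell^{-\bar a}$. Take $\Phi_k=v_k$, and obtain $\Psi_{L+1},\dots,\Psi_{2L}$ from $u_1,\dots,u_L$ by the orthogonal discrete cosine matrix, whose squared entries are at most $2/L$. Then $b_{k\ell}^2\le2e/(JL)$ for $k\le J$ and $L<\ell\le2L$, and the other coefficients vanish. Thus \eqref{class} and $\|\beta\|\le M_0$ hold for small $c_1$ and $\varsigma$. In each case below, $\E\|X\|_\cH^2\lesssim c_1$ and $\E\|Y\|_\cH^2\le M$. Since $\lambda d_1^{2\nu+1}\lesssim c_1$, the first of these needs checking only when $u_1$ lies outside the span of $\bar\varphi_1,\dots,\bar\varphi_{d_1}$.

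\medskip\noindent\emph{Information bounds.}
Condition on the frame and on the times of one subject, and let $U,V$ be its measurement vectors. For reference laws $Q_U,Q_V$ that do not depend on the frame,
\[
\mathcal I\le n\,\E\{I(U;V)+\mathrm{KL}(P_U,Q_U)+\mathrm{KL}(P_V,Q_V)\}.
\]
Before using this bound, we reveal and subtract the series in $x^0_\ell$, which can only increase $\mathcal I$.

Let $\mathbf U$ be the matrix of values of the $u_i$ at the sampling times. Let $H_1$ be the leading $J\times J$ block of $\lambda\mathbf U^\top(\lambda\mathbf U\mathbf U^\top+\sigma^2)^{-1}\mathbf U$, and define $H_2$ similarly for $Y$. Given the frame, these matrices are independent, with $\E H_1\le\min(1,\lambda m_1/\sigma^2)$ and $\E H_2\le\min(1,\zeta m_2/\sigma^2)$. The squared canonical correlations of $U$ and $V$ are at most $1/4$ and sum to $\varrho^2\tr(H_1H_2)$. This sum therefore bounds $I(U;V)$, and
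\begin{equation}\label{cross}
\E I(U;V)\lesssim\mu\min(1,\lambda m_1)\min(1/\zeta,m_2).
\end{equation}

A marginal law that does not depend on the frame is its own reference. Otherwise we use $N(0,\sigma^2I)$, from which $N(0,\sigma^2I+\Sigma)$ has divergence at most $\|\Sigma\|^2/(4\sigma^4)$. Suppose a process has variance $\zeta'$ along each vector of a uniform $J$-frame in an $N$-dimensional subspace of $\ran P_{4N}$, and is sampled at $m$ times. By \eqref{sup}, the value of a frame vector at any time has bounded fourth moment. Separating the off-diagonal and diagonal entries gives
\begin{equation}\label{marg}
\E\|\Sigma\|^2\lesssim m^2J\zeta'^2+mJ^2\zeta'^2 .
\end{equation}

In each of the following cases $N\to\infty$ and $\mathcal I\lesssim\varsigma NJ$, with a constant that does not depend on $\varsigma$. The right side of \eqref{fano} is then at most $1/2$. Except in Case 3, $B$ is $\sqrt{e/J}$ times an isometric image of $O$, so the loss is at least $e/4$ with probability at least $1/2$. In Cases 1--3 we take $J=d_2=1$, $v_1=\varphi_1$, $\zeta=M\rho_1$ and $e=\varsigma L^{-\gamma}$.

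\medskip\noindent\emph{Case 1: the first two terms.}
Let $\psi$ be the larger of them. Put $L=\lceil\psi^{-1/\gamma}\rceil$ and $N=d_1=\lceil L^{a/\bar a}\rceil$. Let $u_1$ be a uniform unit vector in the span of $\bar\varphi_1,\dots,\bar\varphi_N$, completed to a basis of that span. Neither marginal depends on $u_1$. By \eqref{cross},
\[
\mathcal I\lesssim\varsigma nL^{-a-\gamma}\min(1,m_1L^{-a})\le\varsigma N,\qquad e\asymp\psi .
\]

\noindent\emph{Case 2: the third term.}
Put $d_1=L=\lceil(nm_1^2/\varsigma)^{1/\{a(2+q)\}}\rceil$ and $N=\lceil L^{aq}\rceil\ge L$. Let $u_i=\bar\varphi_i$ for $i\ge2$, and let $u_1$ be a uniform unit vector in the span of $\bar\varphi_{N+1},\dots,\bar\varphi_{2N}$. Then $\lambda\|u_1\|_\cH^2\lesssim c_1$. Reveal and subtract the terms with $i\ge2$ as well. By \eqref{cross} and \eqref{marg}, $\mathcal I\lesssim nm_1^2\lambda^2\lesssim\varsigma N$, while $e\asymp(nm_1^2)^{-s/(2+q)}$.

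\medskip\noindent\emph{Case 3: the fourth term.}
Put $L=d_1=1$, $N=\lceil(nm_1)^p\rceil$ and $\theta^2=\varsigma N^{-2\nu}$. Let $u_1=\sqrt{1-\theta^2}\,\bar\varphi_1+\theta u$, with $u$ a uniform unit vector in the span of $\bar\varphi_{N+1},\dots,\bar\varphi_{2N}$. Then $\|u_1\|_\cH\lesssim1$. Revealing all scores leaves a Gaussian shift model, so $\mathcal I\lesssim nm_1\theta^2\le\varsigma N$. The loss is at least $e\theta^2/4\asymp(nm_1)^{-1/(1+q)}$ with probability at least $1/2$.

\medskip
For the term $\chi_n$, choose integers $J\le L$ that attain the supremum up to a constant factor. Put $g=g(L^{-a},J)$, $z=z(L^{-a})$ and $e=\varsigma\min\{J^{-\tau}L^{-\gamma},L^ag\}\asymp\chi_n$. Take $d_1=L$, $u_i=\bar\varphi_i$ and $\zeta=4\mu/J$. By \eqref{cross},
\[
n\,\E I(U;V)\lesssim nm_2\mu\min(1,\lambda m_1)\asymp\mu/z .
\]
We may assume $c_1\le1$, so that $\mu\le\varsigma g$. One of the next two cases then applies. In both, $c_3$ is a small constant that ensures $\E\|Y\|_\cH^2\le M$, and $N/L\to\infty$ because $\mu\le eL^{-a}$, $ap>1$ and $e\to0$.

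\medskip\noindent\emph{Case 4: $\mu\le2\varsigma Jz^{1/(1+p)}$.}
Put $d_2=N=\lfloor c_3\zeta^{-p}\rfloor$. Let $v_1,\dots,v_J$ be a uniform frame in $\ran P_N$, completed to a basis of that space. Neither marginal depends on the frame, and
\[
\mathcal I\lesssim\mu/z\lesssim\varsigma J(J/\mu)^p\asymp\varsigma JN .
\]

\noindent\emph{Case 5: $\mu\le2\varsigma\min\big[(Jz)^{1/(1+q)},\{J^2/(nm_2^2)\}^{1/(2+q)}\big]$.}
Put $d_2=J$ and $N=\lfloor c_3\mu^{-q}\rfloor$, and let $v_1,\dots,v_J$ be a uniform frame in $\ran P_N$. By \eqref{marg},
\[
\mathcal I\lesssim\mu/z+nm_2^2\mu^2/J+nm_2\mu^2 .
\]
The last term is $\lesssim\mu/z$, since $\mu\le\min(1,\lambda m_1)$. The other two are $\lesssim\varsigma J\mu^{-q}\asymp\varsigma JN$. $\blacksquare$

\subsection{Proof of Corollary \ref{C1}}
Since $\tau/s>1$, Theorems \ref{T2} and \ref{T3} give matching bounds. For a pair $(J,L)$ put $L'=LJ^{\tau/\gamma}$. Then
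\[
L'^{-\gamma}=J^{-\tau}L^{-\gamma},\qquad L'^a\ge JL^a,\qquad g(L'^{-a},1)\ge g(L^{-a},J)/J .
\]
So the supremum may be restricted to $J=1$, and $\chi_n=\sup_{0<t\le1}\min\{t^s,g(t,1)/t\}$. The solution of $t^{1+s}=z(t)^{1/(1+x)}$ has $t^s\asymp R(x)$. The solution of $t^{1+s}=(nm_2^2)^{-1/(2+q)}$ gives the remaining term. For bounded $m_1,m_2$, comparing exponents shows that $\psi_n\asymp R(q)$, which is \eqref{sparse}. $\blacksquare$

\subsection{Proof of Theorem \ref{T4}}
As in Donoho {\it et al.} (1990), we use the fact that the risk of a linear estimator depends only on first and second moments. Put
\[
L=\lceil n^{1/\{1+a+(a+\gamma)(1+q)\}}\rceil,\qquad e=\varsigma L^{-\gamma},\qquad\mu=c_1L^{-a}e,\qquad N=\lfloor c_3\mu^{-q}\rfloor .
\]

The first prior is that of Case 5 above with $J=L$. It need not be supported on $\mathcal F_0$, but the information bound did not use the coefficient condition in \eqref{class}. Since $z\asymp L^a/n$, the inequality defining Case 5 holds up to a constant factor. Every estimator therefore has Bayes risk at least $e/8$ when $\varsigma$ is small.

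For the second prior take $J=d_2=1$, $d_1=L$ and $\zeta=4\mu$. Let $v_1$ and $u_1$ be independent uniform unit vectors in $\ran P_N$ and in the span of $\bar\varphi_1,\dots,\bar\varphi_L$, and complete $u_1$ to a basis of that span. This prior is supported on $\mathcal F_0$.

Under both priors, the $X_i$ have the same law and are independent of $(B,\eta_1,\dots,\eta_n)$, where $\eta_i=Y_i-BX_i$. Under both, the $NL$ entries of $B$ in the fixed bases are centred and uncorrelated, with variance $e/(NL)$. The $\eta_i$ are centred, are uncorrelated with each other and with $B$, and have covariance $3\mu P_N/N$.

Now condition on the $X_i$, their measurements and all sampling times. The first two moments of $(B,(V_{ij}))$ agree under the two priors, and the loss of a linear estimator is a quadratic polynomial in these variables. Its Bayes risk under the second prior is therefore also at least $e/8$. $\blacksquare$

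\begin{thebibliography}{99}
\bibitem{CL} Cai and Li (2026). Cited as described in Yan and Yao (2026b).
\bibitem{CY} Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
\bibitem{CG} Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\bibitem{DK} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\bibitem{DLM} Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\bibitem{DW} Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
\bibitem{GL} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
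\bibitem{HH} Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\bibitem{IK} Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. \emph{J. Multivariate Anal.} 163, 15--36.
\bibitem{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
\bibitem{LM} Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 783--794.
\bibitem{MFC} Mostafaiy, B., FaridRohani, M. and Chenouri, S. (2017). Optimal estimation in functional linear regression for sparse noise-contaminated data. arXiv:1711.04854. All references are to this version.
\bibitem{OR} Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann. Statist.} 52.
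\bibitem{YYa} Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\bibitem{YYb} Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem{YMW} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. \emph{Ann. Statist.} 33, 2873--2903.
\end{thebibliography}
\end{document}
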